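# Sharp conditions on the order of extremile-based cost frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical extremile-based cost frontier of order $\gamma_n$ is known to inherit the Weibull limit of the free disposal hull (FDH) estimator when the data have compact support and $\gamma_n$ is at most a suitable multiple of $1/(n\log n)$. We give the exact condition. For any distribution with a finite conditional mean and any deterministic orders, the estimator has a Weibull limit around the true frontier if and only if the FDH estimator has that limit and $n\gamma_n\to0$. When the FDH estimator has a Weibull limit, we also obtain the limit laws for the slower sequences $\gamma_n\to0$: a Poisson functional if $n\gamma_n$ has a finite positive limit, and a normal law if $n\gamma_n\to\infty$. For bounded $n\gamma_n$, no other nondegenerate limit around the frontier is possible. Finally, for a regular frontier with power-law mass near it, the uniform error matches that of the FDH estimator to first order if and only if $n\gamma_n/\log n\to0$.

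*Key words*: cost function, domain of attraction, expected minimum, extremile, free disposal hull.

## 1 Introduction

Efficiency analysis compares the cost of a firm with the lowest cost at which its outputs can be produced. Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of a pair $(Y,X)$ of outputs $Y\in\mathbb R_+^q$ and cost $X\in\mathbb R_+$. For $y$ with $\mathbb P(Y\ge y)>0$, put $F_y(x)=\mathbb P(X\le x\mid Y\ge y)$, and let $\hat F_y$ be its empirical version. Following Cazals *et al.* (2002), the frontier cost function is
$$\varphi(y)=\inf\{x\ge0: F_y(x)>0\}.$$
The FDH estimator of Deprins *et al.* (1984) is $\hat\varphi(y)=\min\{X_i:Y_i\ge y\}$. Its possible nondegenerate limits around $\varphi(y)$ are, up to scale, the Weibull laws $W_\rho(x)=1-\exp(-x^\rho)$, $\rho>0$ (Daouia *et al.*, 2010).

A single atypical firm can determine $\hat\varphi(y)$. This led Cazals *et al.* (2002) to use the expected minimum of $m$ costs drawn from $F_y$. Daouia and Gijbels (2011a) embedded these order-$m$ frontiers in the family of extremile-based frontiers. For $0<\gamma\le1/2$ and $s(\gamma)=\log(1/2)/\log(1-\gamma)$, the frontier and its estimator are
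$$\xi_\gamma(y)=\int_0^\infty\{1-F_y(x)\}^{s(\gamma)}dx,\qquad \hat\xi_\gamma(y)=\int_0^\infty\{1-\hat F_y(x)\}^{s(\gamma)}dx .$$
Integer values $s(\gamma)=m$ give the order-$m$ frontiers, and $\gamma=0$ gives $\varphi$ and $\hat\varphi$.

Daouia and Gijbels (2011a) prove two limit theorems, both for compactly supported data. The first gives asymptotic normality for fixed $\gamma$. The second says that if $a_n^{-1}(\hat\varphi(y)-\varphi(y))\xrightarrow{d}W_\rho$, then $\hat\xi_{\gamma_n}(y)$ has the same limit, provided that $s(\gamma_n)$ exceeds a suitable multiple of $n\log n$. We know of no weaker sufficient condition; see also Cazals *et al.* (2002) and Daouia and Gijbels (2011b).

On the Gaussian side, Daouia *et al.* (2012) let $m$ tend to infinity slowly, below $n^{1/3}$. Daouia *et al.* (2019) obtain normal limits for sample extremiles at intermediate levels, mainly with heavy tails in view. Lando and Tedesco (2026) treat the whole collection of estimated expected order statistics, in integral norms. The statistic whose order equals the sample size appears in the endpoint estimator of Cooke (1979).

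Our main result replaces the second theorem of Daouia and Gijbels (2011a) by an equivalence. Assuming only $\mathbb E(X\mid Y\ge y)<\infty$, for arbitrary deterministic $\gamma_n$ and $a_n$,
$$\frac{\hat\xi_{\gamma_n}(y)-\varphi(y)}{a_n}\xrightarrow{d}W_\rho\quad\Longleftrightarrow\quad \frac{\hat\varphi(y)-\varphi(y)}{a_n}\xrightarrow{d}W_\rho\ \text{ and }\ n\gamma_n\to0 .$$
The harder direction is from left to right, where no regularity of $F_y$ is given. We recover regular variation of $F_y$ from the upper tail of the limit law, and we exclude small values of $s(\gamma_n)/n$ through its lower tail. The argument also identifies all limit laws around $\varphi(y)$, and their domains of attraction, when $n\gamma_n$ is bounded. For the uniform error of a regular frontier we find a different threshold: $s(\gamma_n)$ must dominate $n/\log n$ rather than $n$.

Section 2 represents the estimator as an integral and gives two bounds for it. Section 3 contains the limit laws (Theorem 1), the converse (Theorem 2) and the uniform result (Theorem 3). Section 4 applies them to orders that have been used in practice, and Section 5 concludes.

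## 2 The extremile-based cost function

Until Theorem 3, $y$ is fixed and we assume
$$p=\mathbb P(Y\ge y)>0,\qquad \mathbb E(X\mid Y\ge y)<\infty .$$
We also take $F_y$ nondegenerate, since otherwise all the estimators equal $\varphi(y)$. Orders are deterministic and lie in $(0,1/2]$ unless stated otherwise. Write
$$s=s_n=s(\gamma_n),\qquad \nu=np,\qquad c_n=s_n/\nu,\qquad T_n=\hat\xi_{\gamma_n}(y)-\varphi(y).$$
Since $\gamma s(\gamma)$ lies between $1/2$ and $\log2$, the sequence $c_n$ has the exact order of $1/(n\gamma_n)$. The letter $C$ denotes constants that may change from line to line.

Let $V(0)=0$ and $V(t)=F_y^{-1}(1-e^{-t})-\varphi(y)$ for $t>0$. This function is nondecreasing and left-continuous, with $V(0+)=0$. Integrals $\int_a^b\cdots dV$ are taken over $[a,b)$. Fix $t_*$ with $V(t_*/3)>0$, and put $\kappa=(1-e^{-t_*})/t_*$.

Let $N$ be the number of firms with $Y_i\ge y$. The event $N=0$ has vanishing probability and is ignored. We may write the costs of these firms as $\varphi(y)+V(E_i)$, where, given $N$, the $E_i$ are independent standard exponential variables. Set
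$$M(t)=\#\{i:E_i\le t\},\qquad G(t)=1-M(t)/N .$$
Unconditionally, $M(t)$ is binomial with parameters $n$ and $p(1-e^{-t})$.

**Proposition 1.** *We have*
$$\xi_{\gamma_n}(y)-\varphi(y)=\int_0^\infty e^{-st}dV(t),\qquad T_n=\int_0^\infty G^s\,dV\ \ge\ V(E_{(1)})=\hat\varphi(y)-\varphi(y).$$
*If $s_n$ has a finite limit, then $T_n$ converges in probability to a positive constant. If $s_n\to\infty$, then $T_n^\circ=\int_0^{t_*}G^s\,dV$ satisfies $T_n^\circ/T_n\to1$ in probability.*

*Proof.* The population frontier satisfies $\xi_{\gamma_n}(y)-\varphi(y)=\int_0^\infty V(t)se^{-st}dt$. Likewise $T_n=\sum_jw_jV(E_{(j)})$, with $w_j=(1-\frac{j-1}N)^s-(1-\frac jN)^s$. Fubini's theorem gives both formulas.

The moment assumption means that $\int e^{-t}dV<\infty$. Hence $\int G\,dV=O_p(1)$ and, by dominated convergence, $\int|G-e^{-t}|dV\to0$ in probability. The case of a finite limit follows from $|G^s-e^{-st}|\le s|G-e^{-t}|$.

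With probability tending to one, $G(t_*)\le e^{-5t_*/6}$ and $G(t_*/3)\ge e^{-t_*/2}$. Also $T_n-T_n^\circ\le G(t_*)^{s-1}\int G\,dV$ and $T_n\ge V(t_*/3)G(t_*/3)^s$. The ratio of these quantities is $O_p(e^{-st_*/3})$. $\square$

Call $V$ *doubling* if it is positive on $(0,\infty)$ and $\limsup_{u\downarrow0}V(2u)/V(u)<\infty$. By iteration, there is then an $A$ such that
$$V(tu)\le C(1+t)^AV(u)\qquad\text{for } 0<u\le t_*,\quad 0\le tu\le2t_* .\tag{1}$$
The next bound has an exponent that can be taken arbitrarily close to $-\tau$. This precision is needed for the converse.

**Proposition 2.** *Let $V$ be doubling and $\liminf c_n>0$. For each $\varepsilon\in(0,1)$ and all sufficiently large $\tau$,*
$$\limsup_{n\to\infty}\mathbb P\Big(\int_{\tau/\nu}^{t_*}G^s\,dV>\varepsilon V(1/\nu)\Big)\le e^{-(1-\varepsilon)\tau}.$$

*Proof.* There is a $c_0>0$ with $s/n\ge c_0$ for large $n$, so that $G^s\le e^{-c_0M}$. Put $\lambda=\log(4/\varepsilon)$ and $\delta=\varepsilon\kappa/(4\lambda)$. Consider the points $u_i=2^i\tau/\nu$, $i\ge0$, that lie below $t_*$. If $M(u_i)\ge\delta2^i\tau$ for all of them, then by (1) the integral is at most
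$$CV(1/\nu)\sum_{i\ge0}(1+2^{i+1}\tau)^Ae^{-c_0\delta2^i\tau}.$$
For large $\tau$ this is at most $\varepsilon V(1/\nu)$.

Chernoff's bound with parameter $\lambda$ gives
$$\mathbb P\{M(u_i)<\delta2^i\tau\}\le\exp\{\varepsilon\kappa2^i\tau/4-(1-\varepsilon/4)\nu(1-e^{-u_i})\}.$$
Since $\nu(1-e^{-u_i})\ge\kappa2^i\tau$, the right side is at most $\exp(-\kappa2^i\tau/2)$, which is summable. For fixed $i$, its limit is at most $\exp\{-(1-\varepsilon/2)2^i\tau\}$. The upper limit of the sum over $i$ is therefore at most $\sum_i\exp\{-(1-\varepsilon/2)2^i\tau\}$, and this is below $e^{-(1-\varepsilon)\tau}$ for large $\tau$. $\square$

The last proposition needs no regularity of $V$. It shows that a nonzero limit of $T_n/a_n$ cannot be produced by firms far from the frontier alone.

**Proposition 3.** *Suppose that, along a sequence of sample sizes, $s_n\to\infty$ and $T_n/a_n\xrightarrow{d}T$, with $\mathbb P(T>0)>0$. Then there are $K,x,\eta>0$ such that, with*
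$$v=\min\{t_*,\,K\max(1/n,\ n/s^2)\},\qquad A_n=\int_0^vG^s\,dV,$$
*we have $\mathbb P(A_n>xa_n)\ge\eta$ for all large $n$ in the sequence.*

*Proof.* Choose $0<2x<x'$ such that $3\eta:=\mathbb P(2x<T<x')>0$, and put $B_n=T_n^\circ-A_n$. By Proposition 1, $T_n^\circ/a_n\xrightarrow{d}T$. If $T_n^\circ/a_n\in(2x,x')$ and $A_n\le xa_n$, then $B_n/a_n\in[x,x']$. So it suffices to find $K$ such that
$$\limsup\mathbb P(x\le B_n/a_n\le x')\le\eta.\tag{2}$$

If $v=t_*$, then $B_n=0$. Otherwise, condition on $N$ and on those $E_i$ that fall in $(v,t_*]$. Let $R(t)$ count the $E_i$ in $(v,t]$. Conditionally, $M(v)$ is binomial with $k=N-R(t_*)$ trials and success probability
$$w=\frac{1-e^{-v}}{1-e^{-v}+e^{-t_*}} .$$
We have $w(1-w)\ge\kappa e^{-t_*}v$. Also $k\ge NG(t_*)\ge\nu e^{-t_*}/2$ with probability tending to one. On this event every atom of the binomial law is at most
$$\frac{C}{\sqrt{kw(1-w)}}\le\frac{C}{\sqrt K\max(1,n/s)},$$
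with constants independent of $K$.

Now $B_n=B(M(v))$, where
$$B(m)=\int_v^{t_*}\Big(1-\frac{m+R(t)}N\Big)^sdV(t).$$
For $0\le m<k$ we have $B(m+1)\le(1-1/N)^sB(m)\le e^{-s/n}B(m)$. Hence at most $1+(n/s)\log(x'/x)$ values of $m$ place $B(m)/a_n$ in $[x,x']$. The probability in (2) is thus at most $C\{1+\log(x'/x)\}/\sqrt K+o(1)$, and a large $K$ gives (2). $\square$

## 3 Nonparametric estimation

Write $F_y\in\mathrm{DA}(W_\rho)$ if the FDH estimator, centred at $\varphi(y)$ and suitably scaled, converges to $W_\rho$. Put $\alpha=1/\rho$. We use the following classical fact (see Daouia *et al.*, 2010, Theorem 2.1, for the output orientation). The convergence $a_n^{-1}(\hat\varphi(y)-\varphi(y))\xrightarrow{d}W_\rho$ holds if and only if $V$ is regularly varying at $0$ with index $\alpha$ and $a_n\sim V(1/\nu)$.

Let $\Pi$ be a unit Poisson process with arrival times $S_1<S_2<\cdots$. For $0<c<\infty$ define
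$$L_\rho(c)=\int_0^\infty e^{-c\Pi(t)}\,d(t^\alpha)=(1-e^{-c})\sum_{j\ge1}e^{-c(j-1)}S_j^{\alpha},$$
and let $L_\rho(\infty)=S_1^\alpha$, which has law $W_\rho$. Almost surely, $L_\rho$ is continuous and decreasing on $(0,\infty]$. From $\mathbb Ee^{-c\Pi(t)}=\exp\{-t(1-e^{-c})\}$ we get
$$\mathbb EL_\rho(c)=\Gamma(1+\alpha)(1-e^{-c})^{-\alpha}.\tag{3}$$

**Theorem 1.** *Suppose that $a_n^{-1}(\hat\varphi(y)-\varphi(y))\xrightarrow{d}W_\rho$, and let $\gamma_n\to0$.*

*(i) If $c_n\to c\in(0,\infty]$, then*
$$a_n^{-1}\big(\hat\xi_{\gamma_n}(y)-\varphi(y),\ \hat\varphi(y)-\varphi(y)\big)\xrightarrow{d}\big(L_\rho(c),\,L_\rho(\infty)\big).$$
*This remains true for data-dependent orders with $c_n\to c$ in probability.*

*(ii) If $c_n\to0$, then*
$$\frac1{\sqrt{c_n}}\,\frac{\hat\xi_{\gamma_n}(y)-\xi_{\gamma_n}(y)}{\xi_{\gamma_n}(y)-\varphi(y)}\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad\sigma^2=\alpha-\frac{\Gamma(\alpha+1/2)}{\sqrt\pi\,\Gamma(\alpha)} .$$
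*If $c_n\not\to0$, no deterministic affine normalization of $\hat\xi_{\gamma_n}(y)$ has a nondegenerate normal limit.*

*Proof.* (i) The points $\nu E_i$ converge in law to those of $\Pi$, and $N/\nu\to1$. By Skorokhod's representation we may take both convergences to be almost sure. On $[0,\tau]$, the functions $G(t/\nu)^s$ are bounded by one. They converge to $e^{-c\Pi(t)}$ uniformly outside any neighbourhood of the jumps of $\Pi$, with the convention $\infty\cdot0=0$. The functions $V(t/\nu)/a_n$ converge uniformly on $[0,\tau]$ to $t^\alpha$. Therefore
$$a_n^{-1}\int_0^{\tau/\nu}G^s\,dV\to\int_0^\tau e^{-c\Pi(t)}d(t^\alpha),\qquad a_n^{-1}V(E_{(1)})\to S_1^\alpha .$$
A regularly varying $V$ is doubling, so Propositions 1 and 2 allow us to let $\tau\to\infty$.

The convergence holds jointly for finitely many sequences of orders. Since $T_n$ is nonincreasing in $s$, a data-dependent order can be bracketed by deterministic ones, the FDH estimator serving as the lower bracket when $c=\infty$. Continuity of $L_\rho$ completes (i).

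(ii) We condition on $N$, so we may treat it as deterministic with $N\sim\nu$. Regular variation and (1) give, for $r\ge0$ and $b>0$,
$$\int_0^{t_*}t^re^{-bst}dV(t)\sim s^{-r}V(1/s)\int_0^\infty t^re^{-bt}d(t^\alpha).\tag{4}$$
By (1), $V(1/s)$ decays at most polynomially. Hence $\xi_{\gamma_n}(y)-\varphi(y)\sim\Gamma(1+\alpha)V(1/s)$. Put $d_n=\sqrt{s/N}\,V(1/s)$. We examine $\int(G^s-e^{-st})dV$ in three parts.

*The range $t\ge t_*$.* With probability tending to one, throughout this range,
$$|G^s-e^{-st}|\le s\,e^{-(s-2)t_*/2}\,(G+e^{-t})\sup_u|G(u)-e^{-u}| .$$
Its contribution is $O_p(N^{-1/2}se^{-st_*/2})=o_p(d_n)$.

*The remainder on $[0,t_*)$.* By Taylor's formula, $G^s-e^{-st}=se^{-(s-1)t}(G-e^{-t})+r_n(t)$, where
$$0\le r_n(t)\le s^2(G-e^{-t})^2\max(G,e^{-t})^{s-2}.$$
The process $M(t)/\{N(1-e^{-t})\}$ is a reverse martingale with mean one. By Doob's inequality, it stays above $1/2$ on $[1/s,\infty)$ with probability $1-O(s/N)$. On that event $G(t)\le e^{-\kappa t/2}$ for $1/s\le t\le t_*$. For $s\ge4$ it follows that $\max(G,e^{-t})^{s-2}\le Ce^{-\kappa st/4}$ on all of $[0,t_*)$. Since $\mathbb E(G-e^{-t})^2\le t/N$, relation (4) yields
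$$\int_0^{t_*}r_n\,dV=O_p\big(sN^{-1}V(1/s)\big)=o_p(d_n).$$

*The linear term.* It equals $(s/N)\sum_{i\le N}\zeta_i$, where
$$\zeta_i=\int_0^{t_*}e^{-st}\{e^t\mathbb 1(E_i>t)-1\}\,dV(t).$$
The expression in braces is centred and has covariance $e^{\min(t,u)}-1$. Its third absolute moment is at most $Ct$. The rescaling used for (4) gives
$$\frac{s\operatorname{Var}\zeta_i}{V(1/s)^2}\to\iint e^{-t-u}\min(t,u)\,d(t^\alpha)d(u^\alpha)=\Gamma(1+\alpha)^2\,\mathbb E\min(Z,Z'),$$
where $Z,Z'$ are independent gamma variables with shape $\alpha$. Minkowski's inequality and (4) give $\mathbb E|\zeta_i|^3=O(s^{-1}V(1/s)^3)$. The Lyapunov ratio is thus $O(\sqrt{s/N})$, and the central limit theorem applies.

Finally, $\mathbb E\min(Z,Z')=\alpha-\frac12\mathbb E|Z-Z'|=\sigma^2$. The last equality uses the independence of $Z+Z'$ and the beta variable $Z/(Z+Z')$.

If $c_n\not\to0$, part (i) applies along a subsequence. Its limit is nondegenerate and nonnegative, so convergence of types excludes a normal limit. $\square$

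Part (i) rests on the usual Poisson description of sample extremes. Part (ii) is close to the Gaussian results cited in Section 1 and to the general theory of L-statistics (Mason and Shorack, 1992). We include it because it covers every $s_n\to\infty$ with $s_n=o(n)$ and needs neither a density nor a second-order condition.

We now drop the assumption that the FDH estimator converges.

**Theorem 2.** *Assume only that $\mathbb P(Y\ge y)>0$ and $\mathbb E(X\mid Y\ge y)<\infty$. Let $\gamma_n\in(0,1/2]$ and $a_n>0$ be deterministic.*

*(i) Suppose that $n\gamma_n$ is bounded. Then $a_n^{-1}(\hat\xi_{\gamma_n}(y)-\varphi(y))$ has a nondegenerate limit law if and only if*
$$F_y\in\mathrm{DA}(W_\rho),\qquad c_n\to c,\qquad V(1/\nu)/a_n\to b$$
*for some $\rho>0$, $c\in(0,\infty]$ and $b\in(0,\infty)$. The limit is then $bL_\rho(c)$.*

*(ii) With no restriction on $\gamma_n$, we have $a_n^{-1}(\hat\xi_{\gamma_n}(y)-\varphi(y))\xrightarrow{d}W_\rho$ if and only if $a_n^{-1}(\hat\varphi(y)-\varphi(y))\xrightarrow{d}W_\rho$ and $n\gamma_n\to0$.*

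*Proof.* In both parts, sufficiency follows from Theorem 1(i).

(i) Let $T_n/a_n\xrightarrow{d}T$, with $T$ nondegenerate, and note that $\liminf c_n>0$. Define
$$H(\tau)=\inf\{z\ge0:\mathbb P(T>z)\le e^{-\tau}\}.$$
This function is finite and nondecreasing, and it is positive for large $\tau$.

*Step 1: $V$ is doubling.* The event $M(\tau/\nu)=0$ has limiting probability $e^{-\tau}$, and on it $T_n\ge V(\tau/\nu)$. If $V(\tau/\nu)/a_n\ge z$ along a subsequence, it follows that $\mathbb P(T\ge z)\ge e^{-\tau}$. Hence
$$\limsup_nV(\tau/\nu)/a_n\le H(r\tau)\qquad\text{for all }\tau>0,\ r>1.\tag{5}$$
In Proposition 3 we now have $v\le K'/\nu$ for some constant $K'$, and $A_n\le V(v)$. Thus $V(K'/\nu)>xa_n$ for all large $n$. With (5), this gives $0<V(4K'/\nu)\le CV(K'/\nu)$. Every small $u$ lies in $[K'/\nu,2K'/\nu]$ for some large $n$, so $V$ is doubling.

*Step 2: a matching lower bound.* Fix $r>1$ and apply Proposition 2 with $\varepsilon=1-1/r$, noting that $1+\varepsilon\le r$. For large $\tau$,
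$$\limsup_n\mathbb P\{T_n^\circ>rV(\tau/\nu)\}\le e^{-\tau/r}.$$
If $rV(\tau/\nu)/a_n\le z$ along a subsequence, then $\mathbb P(T>z)\le e^{-\tau/r}$, because $T_n^\circ/a_n\xrightarrow{d}T$. Together with (5), this shows that for all $\tau\ge\tau(r)$,
$$r^{-1}H(\tau/r)\le\liminf_n\frac{V(\tau/\nu)}{a_n}\le\limsup_n\frac{V(\tau/\nu)}{a_n}\le H(r\tau).\tag{6}$$

*Step 3: $V$ is regularly varying.* For $\lambda\ge1$, let $g^+(\lambda)$ and $g^-(\lambda)$ be the upper and lower limits of $V(\lambda u)/V(u)$ as $u\downarrow0$. They are nondecreasing and take values in $[1,\infty)$. Fix $r>1$ and a large $\tau$.

For small $u$, choose $n$ with $\tau/\nu\le u\le r\tau/\nu$. Then (6) gives
$$g^+(\lambda)\le r\,H(\lambda r^2\tau)/H(\tau/r).$$
Choosing instead $n$ with $r^{-3}\tau/\nu\le u\le r^{-2}\tau/\nu$ gives
$$g^-(\lambda r^6)\ge r^{-1}H(\lambda r^2\tau)/H(\tau/r).$$
So $g^+(\lambda)\le r^2g^-(\lambda r^6)$ for every $r>1$. Consequently $g^+=g^-$ at all continuity points of $g^-$.

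A positive measurable function whose ratios $V(\lambda u)/V(u)$ have finite positive limits on a set of $\lambda$ of positive measure is regularly varying (Bingham *et al.*, 1987, Theorem 1.4.1). Let $\alpha\ge0$ be the index of $V$.

If $\alpha=0$, the bound $T_n\ge V(E_{(1)})$ and Propositions 1 and 2 give $T_n/V(1/\nu)\to1$ in probability. This would make $T$ degenerate. Hence $\alpha>0$ and $F_y\in\mathrm{DA}(W_{1/\alpha})$.

*Step 4: the constants.* Let $b^-$ and $b^+$ be the lower and upper limits of $V(1/\nu)/a_n$. By regular variation and (6), for large $\tau$,
$$(\tau/r)^\alpha b^+\le H(\tau)\le r(r\tau)^\alpha b^- .$$
Letting $r\downarrow1$ shows that $b^-=b^+=b\in(0,\infty)$ and that
$$H(\tau)\sim b\tau^\alpha\quad\text{as }\tau\to\infty.\tag{7}$$
If $c\in(0,\infty]$ is any limit point of $c_n$, Theorem 1(i) along a subsequence shows that $T$ has the law of $bL_{1/\alpha}(c)$. By (3), $\mathbb ET$ determines $c$. So $c_n$ converges.

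(ii) Let $T$ have law $W_\rho$. We first show that $\liminf c_n>0$. Suppose that $c_n\to0$ along a subsequence, to which we restrict attention. By Proposition 1, a further subsequence with bounded $s_n$ would force $T$ to be degenerate. So $s_n\to\infty$, and Proposition 3 applies with $v\le Kn/s^2$.

Given $N$, the process $D(t)=e^tG(t)$ is a martingale. The variable $D(v)-1$ is an average of $N$ independent centred variables, each bounded by $e^{t_*}$ and of variance $e^v-1\le e^{t_*}v$. Recall that $e^z\le1+z+z^2$ for $|z|\le1$, and that $s/n\to0$. For each fixed real $\lambda$ and large $n$, on the event $N\ge\nu/2$,
$$\mathbb E\big[e^{\lambda s(D(v)-1)}\mid N\big]\le e^{K_1\lambda^2},\qquad K_1=2Ke^{t_*}/p .$$
Doob's inequality with $\lambda=\pm z/(2K_1)$ gives
$$\limsup_n\mathbb P\Big(\sup_{t\le v}s|D(t)-1|>z\Big)\le2e^{-z^2/(4K_1)}.\tag{8}$$

Put $m_n=\int_0^ve^{-st}dV$, and observe that $A_n=\int_0^ve^{-st}D^s\,dV$. Outside the event in (8), and once $s\ge2z$,
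$$e^{-2z}m_n\le A_n\le e^zm_n .$$
Choose $z_0$ for which the bound in (8) is less than $\eta$. Proposition 3 then forces $m_n\ge xe^{-z_0}a_n$ for large $n$. Since $T_n\ge A_n$, we conclude that
$$\mathbb P(T<xe^{-z_0-2z})\le2e^{-z^2/(4K_1)}\qquad\text{for all }z>0 .$$
For a Weibull variable the left side is of exact order $e^{-2\rho z}$ as $z\to\infty$. This is a contradiction.

Thus $\liminf c_n>0$ and part (i) applies. Here $H(\tau)=\tau^{1/\rho}$, so (7) gives $\alpha=1/\rho$ and $b=1$. Finally $\mathbb ET=\Gamma(1+\alpha)$, and (3) gives $c=\infty$. $\square$

Part (i) fails if $n\gamma_n$ is unbounded. Let $F_y$ put mass $1/2$ on each of $\varphi(y)$ and $\varphi(y)+1$, and take $s_n=\sqrt\nu$. Then $T_n$ is the $s$th power of a binomial proportion, and $2^sT_n$ has a standard lognormal limit, although $F_y$ lies in no Weibull domain of attraction. Part (ii) shows that no such mechanism can produce a Weibull limit.

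When the FDH estimator converges, the threshold is also exact for data-dependent orders. Indeed, suppose that $\hat\xi_{\gamma_n}(y)$ and $\hat\varphi(y)$ have the same Weibull limit. Since they are ordered, their difference is $o_p(a_n)$. This difference is at least
$$(1-1/N)^s\{V(E_{(2)})-V(E_{(1)})\},$$
and the second factor, divided by $a_n$, converges in law to $S_2^\alpha-S_1^\alpha>0$. So $c_n\to\infty$ in probability.

We turn to the whole curve. Let $\mathcal Y\subset\mathbb R_+^q$ be a closed cube with nonempty interior, let $|\cdot|$ be the maximum norm, and put
$$\mu(y,x)=\mathbb P(Y\ge y,\ X\le\varphi(y)+x).$$
We use the following conditions.

(A) $\mathbb EX<\infty$ and $p_*=\inf_{\mathcal Y}\mathbb P(Y\ge y)>0$. There are $k_1,k_2>0$ such that $k_1|y'-y|\le\varphi(y')-\varphi(y)\le k_2|y'-y|$ for all $y\le y'$ in $\mathcal Y$.

(B) $\mu(y,x)\sim\ell(y)x^\rho$ as $x\downarrow0$, uniformly on $\mathcal Y$, where $\rho>0$ and $\ell$ is continuous and positive.

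Condition (B) holds with $\rho=q+1$ in the usual model, where $\varphi$ is continuously differentiable with positive partial derivatives and the joint density is continuous and positive up to the frontier.

**Theorem 3.** *Assume (A) and (B), and let $\gamma_n\in[0,1/2]$ be deterministic. Put $\ell_*=\min_{\mathcal Y}\ell$ and $h_n=\{q\log n/(\rho\ell_*n)\}^{1/\rho}$. Then*
$$h_n^{-1}\sup_{y\in\mathcal Y}\big\{\hat\xi_{\gamma_n}(y)-\varphi(y)\big\}\to1\quad\text{in probability}$$
*if and only if $n\gamma_n/\log n\to0$.*

*Proof.* Write $h=h_n$ and $\theta=q/\rho$, so that $n\ell_*h^\rho=\theta\log n$ and $h^{-q}=n^{\theta-o(1)}$. The condition on $\gamma_n$ is equivalent to $\omega_n=s_n\log n/n\to\infty$.

Let $M_y(x)$ count the firms with $Y_i\ge y$ and $X_i\le\varphi(y)+x$, and let $N_y$ count those with $Y_i\ge y$. Almost surely, for all $y\in\mathcal Y$ with $N_y>0$,
$$\hat\xi_{\gamma_n}(y)-\varphi(y)=\int_0^\infty\{1-M_y(x)/N_y\}^s\,dx .\tag{9}$$
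Using the upper corner of $\mathcal Y$, we have $\inf_{\mathcal Y}N_y\ge np_*/2$ with probability tending to one. Fix $r\in(1,2]$.

*Upper bound.* Suppose that $\omega_n\to\infty$. By monotonicity we may take $s$ finite. Choose $x_*$ such that $\mu(y,x)\ge\ell_*x^\rho/r$ for $x\le x_*$. Let $x_i=2^ir^{3/\rho}h$ for $0\le i\le I$, where $I$ is the last index with $x_i\le x_*$.

The mean of $M_y(x_i)$ is at least $2^{i\rho}r^2\theta\log n$. By Chernoff's bound, there is a $\delta>0$ such that
$$\mathbb P\{M_y(x_i)<\delta2^{i\rho}\log n\}\le n^{-2^{i\rho}r\theta}.$$
By (A), there is a grid of $O(n^\theta)$ points such that each $y\in\mathcal Y$ has a grid point $y^+\ge y$ with $\varphi(y^+)\le\varphi(y)+(r-1)h$. Then $M_y(x+(r-1)h)\ge M_{y^+}(x)$. A union bound shows that, with probability tending to one,
$$M_y\big(x_i+(r-1)h\big)\ge\delta2^{i\rho}\log n\qquad\text{for all }y\in\mathcal Y,\ i\le I .$$
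For $i=I$ the right side is at least $\delta'n$, for some $\delta'>0$. Splitting (9) at the points $x_i+(r-1)h$, we obtain the bound
$$(r-1)h+x_0+\sum_{i<I}x_ie^{-\delta2^{i\rho}\omega_n}+e^{-\delta'(s-1)}\,\frac{2}{np_*}\sum_{j=1}^nX_j ,$$
uniformly in $y$. This equals $h\{r-1+r^{3/\rho}+o_p(1)\}$.

*Lower bound.* Here $\gamma_n$ is arbitrary. Choose a subcube on which $\mu(y,x)\le r\ell_*x^\rho$ for small $x$. In it take a grid of mesh $3h/k_1$, which has $n^{\theta-o(1)}$ points.

The regions $\{Y\ge y,\ X\le\varphi(y)+2h\}$ attached to distinct grid points are almost surely disjoint. Indeed, a firm in two of them has $Y\ge y^1\vee y^2$, and hence $X\ge\varphi(y^1\vee y^2)$. By (A), this exceeds $\varphi(y^j)+2h$ for at least one $j\in\{1,2\}$.

Replace the sample by one of Poisson size with mean $n+n^{2/3}$. With probability tending to one it contains the original sample, so counts can only increase. Put $x'=r^{-2/\rho}h$ and $K=2^{\rho+3}\theta$. For a grid point $y$, consider the event
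$$M_y(x')=0,\qquad M_y(2h)\le K\log n .$$
The first requirement has probability at least $n^{-\theta/r-o(1)}$. Given the first, the second has probability at least $1/2$, by Markov's inequality. These events are independent across the grid, so one of them occurs with probability tending to one. It then holds for the original sample too.

At that grid point, (9) is at least $x'+h(1-K\log n/N_y)^s$. Therefore, with probability tending to one,
$$h^{-1}\sup_{\mathcal Y}\{\hat\xi_{\gamma_n}-\varphi\}\ge r^{-2/\rho}+\exp(-4K\omega_n/p_*).$$
Now let $r\downarrow1$, noting that $K$ does not depend on $r$. If $\omega_n\to\infty$, the two bounds give the limit one. If $\omega_n$ is bounded along a subsequence, the lower bound excludes that limit. $\square$

The case $\gamma_n=0$ is the FDH estimator, whose uniform behaviour was studied by Korostelev *et al.* (1995). The contribution of Theorem 3 is the threshold on $\gamma_n$. The scale $\log n$ is analogous to the one that governs maximal $k$-spacings (Deheuvels and Devroye, 1984).

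If $n/\log n\ll s_n\ll n$, the weight of every single firm in $\hat\xi_{\gamma_n}(y)$ tends to zero, and the pointwise limit is Gaussian. Under (A) and (B), the uniform error is nevertheless that of the FDH estimator, constant included.

## 4 Illustration

For $q=1$, the practical rule of Daouia and Gijbels (2011a, Section 4) chooses $\gamma$ so that $(1-1/N)^{s(\gamma)}=(Cn)^{-3/2}$, with a constant $C$ read from a plot. This gives $c\approx\frac32\log(Cn)$.

The table converts their reported constants. Its last column is $\mathbb EL_2(c)/\mathbb EL_2(\infty)=(1-e^{-c})^{-1/2}$, the factor by which the mean error exceeds its Weibull value according to (3). The entries are evaluations of this formula, not simulation results.

| Data | $n$ | $C$ | $c$ | Factor |
|---|---|---|---|---|
| French post offices | 4000 | 0.000257 | 0.041 | 4.96 |
| French post offices | 4000 | 0.000276 | 0.148 | 2.69 |
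| Simulated, no outliers | 100 | 0.0167 | 0.769 | 1.37 |
| Simulated, no outliers | 100 | 0.0244 | 1.338 | 1.16 |

None of these values of $c$ is large, so the relevant approximation is $L_\rho(c)$ rather than $W_\rho$. For $0<c<\infty$, Theorem 1(i) also yields
$$\frac{\hat\xi_{\gamma_n}(y)-\varphi(y)}{\hat\xi_{\gamma_n}(y)-\hat\varphi(y)}\xrightarrow{d}\frac{L_\rho(c)}{L_\rho(c)-L_\rho(\infty)} .$$
The limit depends only on $\rho$ and $c$. When $\rho$ is known, as in the model with $\rho=q+1$, its quantiles give asymptotic confidence intervals for $\varphi(y)$ without estimating $a_n$.

## 5 Conclusions

Under a finite conditional mean, the extremile-based frontier has a Weibull limit exactly when the FDH estimator has one and $n\gamma_n\to0$. This removes the logarithm and the compactness assumption from the earlier sufficient condition, and shows that no further weakening of the condition on the order is possible. In the Weibull domain of attraction, Theorem 1 supplies the laws for slower orders. Under (A) and (B), the uniform error tolerates orders $\gamma_n$ that are larger by a factor $\log n$. Taking $s(\gamma_n)=m_n$ gives the same statements for order-$m$ frontiers.

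Two questions are not settled here. One is the classification of limit laws when $n\gamma_n\to\infty$ and $F_y$ lies outside the Weibull domain, where the lognormal example shows that other laws occur. The other is the exact constant in the uniform error when $n\gamma_n$ is of order $\log n$.
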